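\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[Aggregation by ranks and weights]{Aggregation by ranks and weights:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that every finite set of models has a vector output, and that the output of a disjoint union always lies between the outputs of its two parts. Hamze Bajgiran and Owhadi showed that, under a richness condition, such a rule ranks the models, gives each a positive weight, and averages the best-ranked members of each set. We give a short, self-contained proof of this theorem, uniqueness included. The ranking and the weights are obtained together from Ceva's identity for a triangle. One minimal-counterexample argument then passes from pairs to all finite sets, with no division into cases. The theorem on strict averaging, which the original proof uses as an ingredient, follows as a corollary.
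\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short proof of the representation theorem of Hamze Bajgiran and Owhadi (2021a) for the aggregation of models, choices, beliefs, and preferences. In their framework, a rule assigns a vector to each finite set of models. The \emph{weighted averaging axiom} places the vector of a disjoint union on the segment between the vectors of its parts. For rules whose outputs are sufficiently non-collinear, their theorem says the following.

\emph{The axiom holds exactly when there are a ranking of the models, with ties allowed, and fixed positive weights, such that the output of each set is the weighted mean of the outputs of its best-ranked members.}

The original proof first treats strict averaging, passing through non-collinear triples and pairs to an induction on cardinality. It then defines the ranking and checks transitivity by geometric arguments. Two further inductions remove the lower-ranked models, after which the strict theorem is applied within each rank. Each of the three inductions has a collinear and a non-collinear case.

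Our simplification has two parts. (1) We allow weights in $[0,\infty]$. Ceva's identity shows that every model has weight $1$ in some such weighting that is consistent with the outputs of all pairs. We rank the models by comparing them in all these weightings at once, which makes transitivity immediate. (2) We replace the three inductions by one argument. Given a smallest set $A$ on which the formula fails, we adjoin one model $z$ and split $A\cup\{z\}$ into $A\setminus\{x\}$ and the pair $\{x,z\}$. Both parts are smaller than $A$. Letting $x$ vary forces all the sets $A\setminus\{x\}$ to have the same output, which gives a contradiction. Unequal ranks and repeated outputs need no separate argument in this step.

Section~\ref{sec:model} states the results and Section~\ref{sec:lit} discusses earlier work. The proofs, which use only elementary affine geometry, are in the appendix.

\section{Model aggregation}\label{sec:model}

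Throughout, $X$ is a nonempty set of any cardinality, $X^*$ is the family of its nonempty finite subsets, and $H$ is a real vector space. An \emph{aggregation rule} is a map $f:X^*\to H$. We call $f(x):=f(\{x\})$ the \emph{output} of the model $x\in X$.

\begin{definition}
The rule $f$ has the \textbf{\emph{weighted averaging}} property if, whenever $A,B\in X^*$ are disjoint, there is a $\lambda\in[0,1]$ with
\begin{equation}\label{eq:wa}
f(A\cup B)=\lambda f(A)+(1-\lambda)f(B).
\end{equation}
The property is \textbf{\emph{strict}} if $\lambda$ can always be taken in $(0,1)$.
\end{definition}

The two theorems below are Theorems 1 and 2 of Hamze Bajgiran and Owhadi (2021a), with the same hypotheses. The first concerns strict averaging.

\begin{definition}
The rule $f$ is \textbf{\emph{rich}} if no line contains its range.
\end{definition}

\begin{theorem}\label{thm:strict}
For a rich aggregation rule $f$, the following are equivalent.
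\begin{enumerate}
\item $f$ has the strict weighted averaging property.
\item There is a function $w:X\to(0,\infty)$ such that
\[
f(A)=\frac{\sum_{x\in A}w(x)f(x)}{\sum_{x\in A}w(x)}\qquad\text{for all }A\in X^*.
\]
\end{enumerate}
In that case $f$ determines $w$ up to a positive factor.
\end{theorem}

The general theorem involves a ranking and needs a local form of richness.

\begin{definition}
A model $y$ is a \textbf{\emph{partner}} of $x$ if $f(\{x,y\})\notin\{f(x),f(y)\}$. The rule $f$ is \textbf{\emph{strongly rich}} if every $x\in X$ has two partners $y,z$ for which $f(x),f(y),f(z)$ are not collinear.
\end{definition}

\begin{definition}
A \textbf{\emph{weak order}} is a reflexive, transitive, and complete relation $\succcurlyeq$ on $X$. Its symmetric and strict parts are written $\sim$ and $\succ$, and its \emph{classes} are the equivalence classes of $\sim$. For $A\in X^*$ we put
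$M(A)=\{x\in A: x\succcurlyeq y\text{ for all }y\in A\}$.
\end{definition}

\begin{theorem}\label{thm:main}
For a strongly rich aggregation rule $f$, the following are equivalent.
\begin{enumerate}
\item $f$ has the weighted averaging property.
\item There are a weak order $\succcurlyeq$ on $X$ and a function $w:X\to(0,\infty)$ such that
\begin{equation}\label{eq:rep}
f(A)=\frac{\sum_{x\in M(A)}w(x)f(x)}{\sum_{x\in M(A)}w(x)}\qquad\text{for all }A\in X^*.
\end{equation}
\end{enumerate}
In that case $f$ determines $\succcurlyeq$, and it determines $w$ up to one positive factor on each class.
\end{theorem}

Our proof of \eqref{eq:rep} applies \eqref{eq:wa} to $f$ only when one of the two sets has at most two elements. For strongly rich rules, these instances of the axiom therefore imply all the others. The next example shows that the splitting off of pairs, on which the proof turns, cannot be replaced by the splitting off of single models.

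\begin{example}\label{ex:pairs}
Let $X=\{1,2,3,4\}$, with $f(1)=f(2)=(0,0)$, $f(3)=(1,0)$, and $f(4)=(0,1)$. Put $n(A)=|A|+1$ if $\{1,2\}\subseteq A$ and $n(A)=|A|$ otherwise, and let
\[
f(A)=\frac{1}{n(A)}\sum_{x\in A}f(x).
\]
Adding a model to a set raises $n$ by $1$ or $2$, and by $2$ only if that model has output zero. So \eqref{eq:wa} holds for every singleton $B$, with $\lambda=n(A)/n(A\cup B)\in(0,1)$. The rule is strongly rich. Yet $f(X)=(\frac15,\frac15)$ does not lie between $f(\{1,3\})=(\frac12,0)$ and $f(\{2,4\})=(0,\frac12)$, so $f$ has no representation \eqref{eq:rep}.
\end{example}

\section{Related Literature}\label{sec:lit}

The only earlier proof of Theorem~\ref{thm:main} known to us is that of Hamze Bajgiran and Owhadi (2021a). It builds on Billot, Gilboa, Samet, and Schmeidler (2005), who proved the analogue of Theorem~\ref{thm:strict} for databases in which cases may be repeated. We retain three devices from this line of work: reading weights from pairs, locating an aggregate at the intersection of two lines, and adjoining a model whose output is off a given line. A split of a four-element set into two pairs, followed by projection from a vertex, appears in Example~1 of Hamze Bajgiran and Owhadi (2021b). What we add is the definition of the ranking through all $[0,\infty]$-valued weightings, and the single argument that covers all sizes and ranks.

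Repeated outputs are a known difficulty in such proofs. Wang (2019), which we know only from its abstract, supplements the argument of Billot et al.\ (2005) to cover them. They also require an addition to the proof of Theorem~1 in the November 2021 version of Hamze Bajgiran and Owhadi (2021a). In Step~3, Case~2 of that proof, the two lines that should locate $f(\{v,r,s,t\})$ coincide if $f(r)=f(t)$. That proof splits off one model at a time, which is not enough by Example~\ref{ex:pairs}. The statements are unaffected, and the proof below covers this situation.

In social choice, Baucells and Shapley (2008) derive a ``no arbitrage'' condition on pairwise utility comparisons from the extended Pareto rule, and pass from pairs to coalitions under a non-degeneracy assumption. Our Lemma~\ref{lem:ceva} is a condition of this kind. It is the classical theorem of Ceva with the boundary of the triangle included.

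In choice theory, Ahn, Echenique, and Saito (2018) characterize the rule of Luce (1959) by continuity and strict averaging of mean choices. When all outputs are affinely independent, \eqref{eq:wa} amounts to Luce's choice axiom without positivity. Cerreia-Vioglio, Lindberg, Maccheroni, Marinacci, and Rustichini (2021) obtain a ranking and weights from that axiom. As they do, we use odds in $[0,\infty]$ and normalize at one element of each class. Their theorem starts from choice probabilities, and in the present setting the vector $f(A)$ need not identify a probability on $A$. None of the results mentioned in this section is assumed below.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ahn, D.~S., F.~Echenique, and K.~Saito (2018). On path independent stochastic choice. \emph{Theoretical Economics} 13, 61--85.

Baucells, M., and L.~S. Shapley (2008). Multiperson utility. \emph{Games and Economic Behavior} 62, 329--347.

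Billot, A., I.~Gilboa, D.~Samet, and D.~Schmeidler (2005). Probabilities as similarity-weighted frequencies. \emph{Econometrica} 73, 1125--1136.

Cerreia-Vioglio, S., P.~O. Lindberg, F.~Maccheroni, M.~Marinacci, and A.~Rustichini (2021). A canon of probabilistic rationality. arXiv:2007.11386.

Hamze Bajgiran, H., and H.~Owhadi (2021a). Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630.

Hamze Bajgiran, H., and H.~Owhadi (2021b). Aggregation of Pareto optimal models. arXiv:2112.04161.

Luce, R.~D. (1959). \emph{Individual Choice Behavior: A Theoretical Analysis}. Wiley.

Wang, F. (2019). Probabilities as similarity-weighted frequencies: A comment. \emph{Econometrica}, comment on Billot et al.\ (2005).
\par
\endgroup

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

We write $[u,v]$ for the closed segment between $u,v\in H$. A quotient of two elements of $[0,\infty]$ is \emph{defined} unless it is $0/0$ or $\infty/\infty$. Defined quotients follow the usual conventions $c/0=\infty/c=\infty$ and $c/\infty=0$.

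Suppose that $f$ has the weighted averaging property. If $f(x)\ne f(y)$, then $f(\{x,y\})=\lambda f(x)+(1-\lambda)f(y)$ for exactly one $\lambda\in[0,1]$, and we define the \emph{odds}
\[
r(x,y)=\frac{\lambda}{1-\lambda}\in[0,\infty].
\]
Thus $r(y,x)=1/r(x,y)$, and $y$ is a partner of $x$ exactly when $f(x)\neq f(y)$ and $0<r(x,y)<\infty$. A \emph{scale} is a function $s:X\to[0,\infty]$ such that
\[
r(x,y)=s(x)/s(y)\quad\text{whenever $f(x)\ne f(y)$ and the quotient is defined.}
\]
Two lemmas provide the scales we need.

\begin{lemma}[Ceva]\label{lem:ceva}
Let $f$ have the weighted averaging property, and let $f(x),f(y),f(z)$ be non-collinear. Then $r(x,y)=r(x,z)/r(y,z)$ whenever the right side is defined.
\end{lemma}

\begin{proof}
By \eqref{eq:wa}, $f(\{x,y,z\})=\alpha f(x)+\beta f(y)+\gamma f(z)$ with nonnegative coefficients of sum $1$, which are unique by non-collinearity. This point lies in $[f(\{x,y\}),f(z)]$, so $(\alpha,\beta)$ is a multiple of the pair $(\lambda,1-\lambda)$ that defines $r(x,y)$. Treating the other two splits alike, we get
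\[
r(x,y)=\alpha/\beta,\qquad r(x,z)=\alpha/\gamma,\qquad r(y,z)=\beta/\gamma,
\]
each valid unless its fraction is $0/0$. This proves the claim if $\gamma>0$. If $\gamma=0$, then $\alpha$ and $\beta$ are not both positive, since the right side of the claim would be $\infty/\infty$. By the symmetry between $x$ and $y$ we may take $\alpha=1$ and $\beta=0$. Then $r(x,y)=r(x,z)=\infty$, and both sides are $\infty$.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $f$ be strongly rich and have the weighted averaging property. Then for each $a\in X$ there is a scale $s$ with $s(a)=1$.
\end{lemma}

\begin{proof}
Take partners $b,c$ of $a$ such that the outputs of $T=\{a,b,c\}$ are not collinear. Set $s(a)=1$, $s(b)=r(b,a)$, and $s(c)=r(c,a)$. These numbers lie in $(0,\infty)$, and Lemma~\ref{lem:ceva} gives $r(b,c)=s(b)/s(c)$. So $r(t,t')=s(t)/s(t')$ for all distinct $t,t'\in T$. We extend $s$ to $X$ by the formula, already valid on $T$,
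\begin{equation}\label{eq:s}
s(x)=r(x,t)\,s(t)\qquad\text{for any $t\in T$ with $f(t)\ne f(x)$.}
\end{equation}

To see that the choice of $t$ is immaterial, let $t\neq t'$ be two admissible choices. If $f(x)$ is off the line through $f(t)$ and $f(t')$, Lemma~\ref{lem:ceva} gives
$r(x,t)=r(x,t')/r(t,t')=r(x,t')s(t')/s(t)$, as required. If $f(x)$ is on that line, then it is not a vertex of the triangle, so it is off the other two side lines. By the case just treated, $t$ and $t'$ both give the same value as the third element of $T$.

Finally, if $f(x)\ne f(y)$, some $t\in T$ has its output off the line through $f(x)$ and $f(y)$. Whenever $s(x)/s(y)$ is defined, it equals $r(x,t)/r(y,t)$ by \eqref{eq:s}, and hence $r(x,y)$ by Lemma~\ref{lem:ceva}.
\end{proof}

\subsubsection{Proving necessity and uniqueness}\label{sec:nec}

Given any weak order and any positive weights, let $g(A)$ be the right side of \eqref{eq:rep} and $W(A)$ its denominator. Let $A,B\in X^*$ be disjoint. If $M(A)$ and $M(B)$ lie in different classes, then $g(A\cup B)$ is $g(A)$ or $g(B)$. If they lie in the same class, then $M(A\cup B)=M(A)\cup M(B)$ and
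\begin{equation}\label{eq:tie}
g(A\cup B)=\frac{W(A)\,g(A)+W(B)\,g(B)}{W(A)+W(B)}.
\end{equation}
So $g$ has the weighted averaging property, and (2) implies (1).

For uniqueness, suppose that $f=g$. If $f(x)\ne f(y)$, then \eqref{eq:rep} for $\{x,y\}$ shows that $x\succcurlyeq y$ exactly when $r(x,y)>0$, and that $w(x)/w(y)=r(x,y)$ when $x\sim y$. If $f(x)=f(y)$, take a partner $t$ of $x$, so that $t\sim x$ and $f(t)\ne f(y)$. Then $x\succcurlyeq y$ exactly when $r(t,y)>0$, and $w(x)/w(y)=r(x,t)\,r(t,y)$ when $x\sim y$. Hence $f$ determines the order and all weight ratios within a class.

\subsubsection{Proving sufficiency}

Let $f$ be strongly rich and have the weighted averaging property.

\medskip
\noindent\textbf{Step 1: An order and weights that fit all pairs.}
Divide $[0,\infty]$ into three ordered \emph{levels}, $\{0\}<(0,\infty)<\{\infty\}$, and define
\[
x\succcurlyeq y\iff\text{for every scale $s$, the level of $s(x)$ is at least that of $s(y)$.}
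\]
This relation is reflexive and transitive. If $s(x)$ has a lower level than $s(y)$, then $s(x)/s(y)$ is defined and equals $0$. Therefore
\begin{equation}\label{eq:order}
f(x)\ne f(y)\ \text{ and }\ r(x,y)>0\quad\Longrightarrow\quad x\succcurlyeq y.
\end{equation}
It follows that models with different outputs are comparable, and that partners are equivalent. If $f(x)=f(y)$, then a partner of $x$ is equivalent to $x$ and comparable with $y$, so $x$ is comparable with $y$. Thus $\succcurlyeq$ is a weak order.

For each class, choose a member $a$ and, by Lemma~\ref{lem:scale}, a scale $s$ with $s(a)=1$. The level of $s$ is constant on the class, so $s$ is positive and finite there. Define $w=s$ on that class. Let $g$ be the right side of \eqref{eq:rep} for this order and these weights.

The rules $f$ and $g$ agree on singletons, and hence on pairs with equal outputs. Let $f(x)\ne f(y)$. If $x\sim y$, then $r(x,y)=w(x)/w(y)$ by the definition of a scale. If $x\succ y$, then $r(y,x)=0$ by \eqref{eq:order}. In both cases $f(\{x,y\})=g(\{x,y\})$.

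\medskip
\noindent\textbf{Step 2: From pairs to all sets.}
Both $f$ and $g$ have the weighted averaging property, which gives the following fact.
\begin{itemize}
\item[$(*)$] \emph{If $f$ and $g$ agree on the disjoint sets $B$ and $C$ but differ on $B\cup C$, then the line through $f(B\cup C)$ and $g(B\cup C)$ contains $g(B)$ and $g(C)$.}
\end{itemize}
Indeed, these two distinct points both lie in the segment $[g(B),g(C)]$.

Suppose that $f\neq g$, and let $A$ be a set of least size with $f(A)\ne g(A)$. By Step~1, $|A|\ge3$. Let $\ell$ be the line through $f(A)$ and $g(A)$. By $(*)$,
\[
f(x)\in\ell\quad\text{and}\quad g(A\setminus\{x\})\in\ell\qquad\text{for all }x\in A.
\]
Fix $a\in M(A)$. By strong richness, $a$ has a partner $z$ with $f(z)\notin\ell$. Then $z\notin A$ and $z\sim a$. Put $S=A\cup\{z\}$.

The points $f(A),g(A),f(z)$ form a nondegenerate triangle. The point $f(S)$ lies on its side $[f(A),f(z)]$, while by \eqref{eq:tie} the point $g(S)$ lies strictly inside its side $[g(A),f(z)]$. Hence $g(S)\ne f(S)$ and $g(S)\notin\ell$. So the line $\ell'$ through $f(S)$ and $g(S)$ differs from $\ell$.

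For each $x\in A$, split $S$ into $A\setminus\{x\}$ and $\{x,z\}$. Both parts are smaller than $A$, so $(*)$ gives $g(A\setminus\{x\})\in\ell'$. Since $\ell$ and $\ell'$ share at most one point, there is a point $p$ with
\begin{equation}\label{eq:p}
g(A\setminus\{x\})=p\qquad\text{for all }x\in A.
\end{equation}

Put $v_x=w(x)(f(x)-p)$ for $x\in M(A)$ and $v_x=0$ for the other $x\in A$, and let $V=\sum_{x\in A}v_x$. Then
\[
V-v_x=\sum_{y\in M(A)\setminus\{x\}}w(y)\bigl(f(y)-p\bigr)=0\qquad\text{for all }x\in A,
\]
because $M(A)\setminus\{x\}$ is either empty or equal to $M(A\setminus\{x\})$, in which case \eqref{eq:p} applies. Summing over $x\in A$ gives $(|A|-1)V=0$. Hence $v_a=V=0$, that is, $f(a)=p$. But then $f(A)$ and $g(A)$ both lie in $[f(a),g(A\setminus\{a\})]=\{p\}$, a contradiction. Therefore $f=g$. \qed

\subsection{Proof of Theorem \ref{thm:strict}}

Formula \eqref{eq:tie}, for the order with a single class, shows that (2) implies (1).

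Assume (1). By \eqref{eq:wa}, the range of $f$ lies in the convex hull of the outputs $f(x)$, $x\in X$. As $f$ is rich, these outputs are not collinear, so each of them is a vertex of a nondegenerate triangle of outputs. By strictness, any two models with different outputs are partners. Thus $f$ is strongly rich and Theorem~\ref{thm:main} applies. Partners are equivalent, and two models with the same output have a common partner, so there is only one class. This gives (2), together with the uniqueness of $w$ up to a positive factor. \qed

\end{document}
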